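# ProxGauge: Optimal Oracle Complexity of Lipschitz Retractions under Separation Access with Application to Decentralized Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many separation-oracle calls are needed to map nearby points to nearby feasible points, a step that decentralized projection-free algorithms perform in every round. For a convex set with inner radius $r$, outer radius $R$ and $\kappa=R/r$, the gauge projection is $\kappa$-Lipschitz and can be evaluated to accuracy $\varepsilon$ with $O(\log(R/\varepsilon))$ calls. We show that $\kappa$ is a sharp threshold. For every fixed $\tau>0$ and small $\varepsilon/R$, the dimension-free cost of a Lipschitz constant $1\le\Lambda\le\kappa/(1+\tau)$ is
$$\Theta\!\left(\frac{\kappa^2R}{\Lambda^2\varepsilon}+\frac{\kappa^2R^2}{\Lambda^4\varepsilon^2}\right)$$
calls. The upper bound is attained by Proximal Gauge Projection (ProxGauge), a deterministic method with linear memory. The lower bound holds for all randomized algorithms, even when the agents share their random seed and one exact oracle. We give consequences for Euclidean projection and for the Dec-BFTRL algorithm.

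## 1 Introduction

Decentralized methods use communication to keep the agents' internal iterates close. Each agent then converts its iterate into a feasible action on its own, and this conversion must preserve closeness. Euclidean projection does so automatically. Under separation access it is usually replaced by the cheaper gauge projection, which rescales a point toward a known center.

In the Dec-BFTRL algorithm of Lu, Pedramfar and Aggarwal (2026), this replacement has a visible cost. Their Lemma 7 multiplies the disagreement between agents by $1+\kappa$, and the factor carries into the regret. We determine what it costs to reduce this factor.

**Problem Setting and Metric.** Two agents share a convex set $\mathcal C$ with $r\mathbb B_2\subseteq\mathcal C\subseteq R\mathbb B_2$, accessible through a separation oracle (SO). They hold points $u,v\in R\mathbb B_2$ and run the same procedure $\mathcal A$ without communicating. The procedure must return a point of $\mathcal C$ and leave feasible inputs unchanged. We call it $(\Lambda,\varepsilon)$-*stable* if
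$$\mathbb E\|\mathcal A(u)-\mathcal A(v)\|\le\Lambda\|u-v\|+\varepsilon .$$
Its cost is the worst-case number of SO calls. The additive term allows for finite precision, which the bisection inside the gauge projection already needs. Section 2 gives the formal model.

**Table 1.** SO calls for $(\Lambda,\varepsilon)$-stability. In the last two rows, $\varepsilon/R$ is below a constant and the lower bounds hold in polynomially large dimension. The gap $\tau>0$ is fixed.

| Method | Reference | $\Lambda$ | SO calls |
|---|---|---|---|
| Gauge projection | Mhammedi (2025); Lu et al. (2026) | $1+\kappa$ | $O(\log(\kappa R/\varepsilon))$ |
| Projection by cutting planes | Lee et al. (2015) | $1$ | $\widetilde O(d)$ |
| Projection by minimizing squared distance | Dadush et al. (2020) | $1$ | $O(\kappa^2R^4/\varepsilon^4)$ |
| Gauge projection, sharp constant | Theorem 1(a) | $\kappa$ | $O(\log(R/\varepsilon))$ |
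| ProxGauge | Corollary 1 | any value in $[1,\frac{\kappa}{1+\tau}]$ | $\Theta\big(\frac{\kappa^2R}{\Lambda^2\varepsilon}+\frac{\kappa^2R^2}{\Lambda^4\varepsilon^2}\big)$ |
| Euclidean projection, $\kappa\ge2$ | Corollary 2 | $1$ | $\Theta(\kappa^2R^2/\varepsilon^2)$ |

**Related Work.** Mhammedi (2022, 2025) developed gauge projections for online learning with membership and separation oracles. Garber and Kretzu (2022) restore feasibility by perceptron-type steps. These works have a single learner, so they do not need two runs of the feasibility step to agree. Lu et al. (2026) do need this, and prove the bound $1+\kappa$. Recent lower bounds for projection-free learning (Aggarwal, 2026; Weibel et al., 2026) concern regret under linear optimization oracles.

The closest lower bounds concern the instability of nonsmooth optimization. Bassily et al. (2020) prove such bounds for gradient methods. Ahn et al. (2022) prove them for methods that move in the span of their gradients, under inexact gradients or initialization. Their idea that fresh orthogonal components of subgradients accumulate into a deviation also drives our $\varepsilon^{-2}$ term. Our oracle is exact, however, and our algorithms are unrestricted. Kumabe and Yoshida (2023) study Lipschitz continuity under shared randomness for graph algorithms. To our knowledge, the following question has not been considered:

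> *Can a few more separation calls buy a more stable feasibility map than the gauge projection, and what does each Lipschitz constant between $1$ and $\kappa$ cost?*

A few more calls buy almost nothing, and Table 1 gives the cost of every fixed-factor improvement.

**Contributions.** We introduce ProxGauge and prove that its number of calls is optimal up to constants in $\kappa$, $\Lambda$ and $\varepsilon$ simultaneously. For example, lowering the Lipschitz constant from $\kappa$ to $\kappa/2$ raises the cost from $O(\log(R/\varepsilon))$ to $\Theta(R/\varepsilon+r^2/\varepsilon^2)$.

At the precision used by Dec-BFTRL, no dimension-free feasibility map with $o(T)$ calls per round improves on $(1-o(1))\kappa$. With a larger budget, ProxGauge replaces $\kappa$ by $\Lambda$ throughout that algorithm's regret bound.

**Technical Novelties.**

1. **Normalizing by the Moreau envelope.** We take the proximal point of the gauge and divide it by the *optimal value* of the proximal problem. This gives an exactly feasible point with a tunable Lipschitz constant (Lemma 2). The point and the value converge at different rates, which produces the two terms of the bound.

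2. **Disjoint views from a single exact oracle.** We build a set with two families of constraints. Two almost identical inputs lead the same most-violated-constraint oracle to reveal different families, whatever the algorithm asks (Lemma 5).

3. **A chain of instances for the radial coordinate.** At one end of a chain of sets, feasibility forces the algorithm to shrink its input. At the other end, stability forbids shrinking it as much. Neighboring sets can be merged into one instance, so some link carries a large disagreement. This adapts the chain arguments of distributed agreement (Fischer and Lynch, 1982) and gives the $\varepsilon^{-1}$ term.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, $\mathbb B_2$ for its closed unit ball, and $\Pi_{\mathcal C}$ for Euclidean projection onto $\mathcal C$. Hidden constants are absolute unless stated otherwise.

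### 2.2 Definitions

**Separation access and the gauge.** An SO for $\mathcal C$ is a map that, on a query $x$, either reports $x\in\mathcal C$ or returns a vector $n$ with $\langle n,x\rangle>\langle n,z\rangle$ for all $z\in\mathcal C$. Define
$$\gamma_{\mathcal C}(u):=\inf\{a>0:u\in a\mathcal C\},\qquad \Gamma(u):=\max\{1,\gamma_{\mathcal C}(u)\}.$$
The function $\Gamma$ is convex and $1/r$-Lipschitz. The gauge projection is $p_{\mathcal C}(u):=u/\Gamma(u)\in\mathcal C$.

**Proximal gauge projection.** For $\mu>0$, let
$$V_\mu(u):=\min_{x\in\mathbb R^d}\Big\{\Gamma(x)+\frac{\|x-u\|^2}{2\mu}\Big\},\qquad P_\mu(u):=\frac{x_\mu(u)}{V_\mu(u)},\tag{1}$$
where $x_\mu(u)$ is the minimizer. We use two standard facts (Moreau, 1965): $x_\mu$ is $1$-Lipschitz, and $V_\mu$ is differentiable with $\nabla V_\mu(u)=(u-x_\mu(u))/\mu$.

**Definition 1 (Stable retraction).** A *$Q$-call retraction* is a measurable algorithm $\mathcal A$ that knows $d,r,R$, receives $u\in R\mathbb B_2$ and a random seed, and makes at most $Q$ adaptive SO calls. It always returns $\mathcal A(u)\in\mathcal C$, with $\mathcal A(u)=u$ when $u\in\mathcal C$. It is *$(\Lambda,\varepsilon)$-stable* if, for every set satisfying Assumption 1, every SO for that set, and all $u,v\in R\mathbb B_2$,
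$$\mathbb E\|\mathcal A(u)-\mathcal A(v)\|\le\Lambda\|u-v\|+\varepsilon,\tag{2}$$
where both runs use the same oracle and the same seed.

Let $Q^\star$ be the least $Q$ for which a $(\Lambda,\varepsilon)$-stable $Q$-call retraction exists in every dimension.

**Remark 1 (Proximity is cheaper than stability).** Suppose we know $\rho$ with $\operatorname{dist}(u,\mathcal C)\le\rho\le R/\Lambda$, and put $\lambda=\Lambda\rho/R$. Then $\mathcal C$ contains the ball of radius $\lambda r$ around $(1-\lambda)\Pi_{\mathcal C}(u)$. As in Garber and Kretzu (2022), start at $(1-\lambda)u$ and step by $\lambda r$ against each returned normal. Every step lowers the squared distance to the ball's center by at least $(\lambda r)^2$. After at most $\kappa^2/\Lambda^2$ steps we reach a feasible point within $(\Lambda+2)\rho$ of $u$. Thus the dependence on $\varepsilon$ in our bounds comes from requiring two runs to agree.

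### 2.3 Assumptions

**Assumption 1 (Geometry).** The set $\mathcal C\subseteq\mathbb R^d$ is compact and convex, and $r\mathbb B_2\subseteq\mathcal C\subseteq R\mathbb B_2$ for known $0<r\le R$. We put $\kappa:=R/r$.

This is the geometry of Lu et al. (2026), with the known interior point moved to the origin.

## 3 Proximal Gauge Projection (ProxGauge)

Subsection 3.1 describes the method, and Subsection 3.2 states the upper and lower bounds. Section 4 contains the analysis.

### 3.1 Main Algorithm

The algorithm stores one affine function $z\mapsto c+\langle s,z\rangle$ lying below $\Gamma$. Substituting it for $\Gamma$ in (1) gives the minimizer $x=u-\mu s$ and the lower bound
$$D(c,s):=c+\langle s,u\rangle-\frac\mu2\|s\|^2\le V_\mu(u).\tag{3}$$

**Algorithm 1: ProxGauge**

*Input:* $u\in R\mathbb B_2$, a target $\Lambda\in[1,\kappa]$, and an accuracy $\varepsilon\in(0,R]$. Set
$$\mu=\frac{R^2}{\max\{\Lambda,2\}^2},\qquad \eta=\min\Big\{\frac{\varepsilon}{4R},\frac{\varepsilon^2}{800\mu}\Big\},\qquad H=\frac1\eta+\frac{\mu}{r^2}.$$

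1. Query $u$. If it is feasible, return $u$.
2. Query $u/H$. If it is infeasible, return $0$.
3. Set $(c,s)\leftarrow(1,0)$ and $J\leftarrow\lceil\log_2(H/\eta)\rceil$.
4. For each stage $\zeta=2^J\eta,\,2^{J-1}\eta,\ldots,\eta$, repeat:
   - Set $x\leftarrow u-\mu s$ and $L\leftarrow c+\langle s,x\rangle+\zeta$.
   - If $L<1$, set $(c',s')\leftarrow(1,0)$.
   - Otherwise query $x/L$. If it is feasible, end the stage. If a normal $n$ is returned, set $(c',s')\leftarrow(0,\,Ln/\langle n,x\rangle)$.
   - Set $(c,s)\leftarrow(1-\lambda)(c,s)+\lambda(c',s')$, where $\lambda=\min\{1,\zeta r^2/(4\mu)\}$.
5. Set $\widehat V\leftarrow L+\mu\|s\|^2/2$. Return $x/\widehat V$ if $\Lambda\ge2$, and $x/L$ if $\Lambda<2$.

**Cut aggregation.** Each iteration either certifies that (3) is tight to within $\zeta$ or raises its left side. Averaging valid inequalities in this way is a standard Frank–Wolfe device; see Dadush et al. (2020) for its use with an SO. The gauge itself is never evaluated, so no bisection is needed.

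**Normalization.** For $\Lambda\ge2$ the output approximates $P_\mu(u)$. For $\Lambda<2$ it approximates $\Pi_{\mathcal C}(u)$. Line 2 handles inputs whose image is already close to the origin, which avoids an additive $\log\kappa$ in the cost.

### 3.2 Main Guarantee

Define
$$\mathcal Q:=\frac{\kappa^2R}{\Lambda^2\varepsilon}+\frac{\kappa^2R^2}{\Lambda^4\varepsilon^2}.$$

**Theorem 1 (Stability and total SO calls).** Let $0<\varepsilon\le R$.

(a) Bisection on the segment $[0,u]$ is $(\kappa,\varepsilon)$-stable with $1+\lceil\log_2(2R/\varepsilon)\rceil$ calls.

(b) For $1\le\Lambda\le\kappa$, ProxGauge is $(\Lambda,\varepsilon)$-stable with $O(\mathcal Q)$ calls, $O(d\mathcal Q)$ arithmetic operations and $O(d)$ memory.

Both guarantees are deterministic and remain valid if the two runs use different oracles for $\mathcal C$.

**Theorem 2 (Lower bound).** There is an absolute constant $C_0$ with the following property. Suppose
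$$\tau\in(0,1],\qquad 1\le\Lambda\le\frac{\kappa}{1+\tau},\qquad Q\ge\frac{\kappa^2}{\Lambda^2},\qquad d\ge C_0\tau^{-13}(\kappa Q)^7.$$
Then every $(\Lambda,\varepsilon)$-stable $Q$-call retraction in dimension $d$ satisfies
$$\frac\varepsilon R\ \ge\ 2^{-15}\tau^3\max\Big\{\frac{\kappa^2}{\Lambda^2Q},\ \frac{\kappa}{\Lambda^2\sqrt Q}\Big\}.\tag{4}$$
The hard sets are balls cut by at most $4Q$ halfspaces. On infeasible queries inside the ball, their oracle returns a most violated inequality.

**Corollary 1 (Optimal trade-off).** If $\tau\in(0,1]$, $1\le\Lambda\le\kappa/(1+\tau)$ and $\varepsilon<2^{-16}\tau^3R$, then
$$\Omega(\tau^6\mathcal Q)\le Q^\star\le O(\mathcal Q).$$

**Corollary 2 (Euclidean projection).** Let $\kappa\ge2$ and $\varepsilon\le2^{-18}R$. The dimension-free cost of finding a feasible point at expected distance at most $\varepsilon$ from $\Pi_{\mathcal C}(u)$ is $\Theta(\kappa^2R^2/\varepsilon^2)$ calls.

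Appendix G applies these results to Dec-BFTRL.

## 4 Analysis

We state six lemmas and then prove the theorems. The lemmas are proved in Appendices A–F.

### 4.1 The Exact Retractions

**Lemma 1 (Gauge projection).** The map $p_{\mathcal C}$ is $\kappa$-Lipschitz.

**Lemma 2 (Proximal gauge projection).** The map $P_\mu$ takes values in $\mathcal C$, fixes $\mathcal C$, and is $\big(1+\frac{R}{2\sqrt\mu}\big)$-Lipschitz on $R\mathbb B_2$. If $\mu=R^2/4$, then $x_\mu=\Pi_{\mathcal C}$ on $R\mathbb B_2$.

### 4.2 Cut Aggregation

**Lemma 3 (Iterations and accuracy).** If Algorithm 1 reaches line 3, it stops after $O(\mu/(r^2\eta))$ iterations. Its final variables satisfy
$$L\ge1,\qquad x/L\in\mathcal C,\qquad V_\mu(u)\le\widehat V\le V_\mu(u)+\eta,\qquad\|x-x_\mu(u)\|\le\sqrt{2\mu\eta}.$$

### 4.3 Hard Instances

Fix parameters and a stable retraction $\mathcal A$ as in Theorem 2. Put $g:=\tau/8$ and rescale so that $R=1+g$ and $r=R/\kappa$. Define
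$$h:=(1+g)r,\quad w:=\frac g{1+g},\quad K:=(1+g)\Lambda,\quad k:=\sqrt{K^2-1},\quad b_*:=kh,\quad M:=2Q,$$
together with the small quantities
$$\xi:=\frac{g^3}{400\kappa Q},\qquad\theta:=\frac{\xi^2}2,\qquad\Delta:=\frac{\theta r}4,\qquad\bar\varepsilon:=\varepsilon+7\Lambda\xi.$$

Choose four groups of vectors, lying in mutually orthogonal subspaces:

- unit vectors $u,u'$ with $\|u-u'\|=\xi$, so that $\langle u,u'\rangle=1-\theta$;
- a unit vector $e$;
- a centered regular simplex $n_1,\ldots,n_M$, with $\langle n_i,n_j\rangle=g(\mathbf 1\{i=j\}-1/M)$ and hence $\sum_in_i=0$;
- a second such simplex $n_1',\ldots,n_M'$.

Apply one Haar-random orthogonal map to all of them, independently of the seed. Expectations are now over both this map and the seed.

For $b,b'\in[0,b_*]$, set
$$a_i:=hu+be+n_i,\qquad a_i':=hu'+b'e+n_i',$$
$$\mathcal C_b:=\{x\in R\mathbb B_2:\langle a_i,x\rangle\le r\ \ \forall i\},\qquad\mathcal C'_{b'}:=\{x\in R\mathbb B_2:\langle a'_i,x\rangle\le r\ \ \forall i\}.$$
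Since $(1+g)^4\le1+8g\le\kappa/\Lambda$, we have $Kh=(1+g)^3\Lambda/\kappa\le1/(1+g)$. Therefore
$$\|a_i\|^2,\ \|a_i'\|^2\le h^2+b_*^2+g=K^2h^2+g\le1.$$
It follows that $\mathcal C_b$, $\mathcal C'_{b'}$ and their intersection satisfy Assumption 1, and that $b_*\le1$.

Each of these sets gets the following oracle. If $\|x\|>R$, it returns $x$. Otherwise it finds the constraint vector with the largest inner product with $x$, breaking ties by index. It returns that vector if the inner product exceeds $r$, and reports feasibility if not.

Let $y_b$ be the output of $\mathcal A$ on $(u,\mathcal C_b)$, and let $y'_{b'}$ be its output on $(u',\mathcal C'_{b'})$. By symmetry,
$$\varphi(b):=\mathbb E\langle y_b,u\rangle\quad\text{satisfies}\quad\varphi(b')=\mathbb E\langle y'_{b'},u'\rangle.$$

In the run on $(u,\mathcal C_b)$, let $x_1,\ldots,x_Q$ be the queries, padded with zeros if necessary, and put $x_{Q+1}:=y_b$. Let $S_j$ index the vectors $a_i$ returned before step $j$. Let $\pi_j$ be the orthogonal projector onto $\operatorname{span}(u,\,a_i:i\in S_j)$.

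The next lemma is a version of the usual random-rotation argument (see Woodworth and Srebro, 2017).

**Lemma 4 (Unseen directions).** Fix $b,b'$. There is an event $\mathcal G$ of probability at least $1-2\xi$ on which
$$|\langle z,x_j-\pi_jx_j\rangle|\le\Delta$$
for every $j\le Q+1$ with $\|x_j\|\le R$ and every $z\in\{e\}\cup\{n_i,n_i',a_i,a_i':i\le M\}$. On $\mathcal G$, the same statement also holds for the run on $(u',\mathcal C'_{b'})$.

**Lemma 5 (Disjoint views).** Suppose $b_*|b-b'|\le g/(2M)$. On $\mathcal G$, the runs of $\mathcal A$ on the single set $\mathcal C_b\cap\mathcal C'_{b'}$ with inputs $u$ and $u'$ return $y_b$ and $y'_{b'}$. Consequently,
$$\mathbb E\|y_b-y'_{b'}\|\le\bar\varepsilon,\qquad|\varphi(b)-\varphi(b')|\le\bar\varepsilon.$$

**Lemma 6 (Endpoints).** If $\varepsilon\le g^2/16$, then
$$\varphi(0)\le1-w,\qquad\varphi(b_*)\ge1-\frac{w\Lambda}k-\varepsilon,\qquad-\mathbb E\langle y_{b_*},e\rangle\ge\frac{g^2}{2k}.$$

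### 4.4 Proof of the Main Theorems

**Proof of Theorem 1.** Both methods first test $u$ and return it if it is feasible. It suffices to show that their outputs are feasible and lie within $\varepsilon/2$ of a fixed map with the required Lipschitz constant. The triangle inequality then gives (2), for any two oracles.

For (a), return the feasible endpoint after $\lceil\log_2(2R/\varepsilon)\rceil$ bisection steps. It is within $\varepsilon/2$ of $p_{\mathcal C}(u)$, and Lemma 1 applies.

For (b), write $x^\star=x_\mu(u)$ and $V=V_\mu(u)$. Since $x_\mu(0)=0$, we have $\|x^\star\|\le R$. The choice of $\eta$ gives $\eta\le1/4$, $R\eta\le\varepsilon/4$ and $\sqrt{2\mu\eta}\le\varepsilon/20$. If line 2 returns, then $\Gamma(u)>H$. As $\Gamma$ is $1/r$-Lipschitz, this implies
$$V\ge\Gamma(u)-\frac{\mu}{2r^2}>\frac1\eta.\tag{5}$$

**The case $\Lambda\ge2$.** By Lemma 2, $P_\mu$ has Lipschitz constant at most $1+\Lambda/2\le\Lambda$. If line 2 returns, (5) gives $\|P_\mu(u)\|\le R\eta\le\varepsilon/4$. Otherwise the output is feasible because $\widehat V\ge L$, and Lemma 3 gives
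$$\Big\|\frac x{\widehat V}-\frac{x^\star}V\Big\|\le\|x-x^\star\|+R\,|\widehat V-V|\le\frac\varepsilon2.$$

**The case $\Lambda<2$.** Here $\mu=R^2/4$, so $x^\star=\Pi_{\mathcal C}(u)$, which is $1$-Lipschitz in $u$. Testing $x=0$ in (1) gives $V\le3$, so by (5) line 2 does not return. The inequality $\widehat V\le V+\eta$ and convexity of the squared norm give
$$L-1\le\eta+\frac{\|x^\star-u\|^2-\|x-u\|^2}{2\mu}\le\eta+\frac{\|x^\star-u\|\,\|x-x^\star\|}{\mu}\le\eta+\frac{4\|x-x^\star\|}R.$$
Hence
$$\|x/L-x^\star\|\le\|x-x^\star\|+R(L-1)\le5\sqrt{2\mu\eta}+R\eta\le\varepsilon/2.$$

**Separation-oracle calls.** Each iteration uses at most one call and $O(d)$ operations. Since $\mu\le R^2/\Lambda^2$,
$$\frac{\mu}{r^2\eta}=\max\Big\{\frac{4\mu R}{r^2\varepsilon},\frac{800\mu^2}{r^2\varepsilon^2}\Big\}\le800\,\mathcal Q.$$
Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** Both entries of the maximum in (4) are at most $1$, so (4) holds if $\varepsilon>g^2/16$. Assume $\varepsilon\le g^2/16$.

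**Transverse disagreement.** Take $b=b'=b_*$ and write $y,y'$ for the two outputs. With $S=S_{Q+1}$ and $\pi=\pi_{Q+1}$, write
$$\pi y=\alpha u+\sum_{i\in S}\lambda_i(b_*e+n_i),\qquad\sigma:=\sum_{i\in S}\lambda_i,\qquad\nu:=\sum_{i\in S}n_i.$$
Since $|S|\le Q=M/2$,
$$\|\nu\|\le\sqrt{gQ},\qquad|\langle\nu,\pi y\rangle|=g\Big(1-\frac{|S|}M\Big)|\sigma|\ge\frac{g|\sigma|}2,\qquad\langle e,\pi y\rangle=b_*\sigma.$$
The vector $\nu$ is orthogonal to $u'$ and to every $a_i'$. On $\mathcal G$, Lemma 4 therefore gives
$$|\langle\nu,y\rangle|\ge\frac{g|\sigma|}2-Q\Delta,\qquad|\langle\nu,y'\rangle|\le Q\Delta.$$
Thus $\sqrt{gQ}\,\|y-y'\|\ge g|\sigma|/2-2Q\Delta$, and on $\mathcal G$,
$$-\langle y,e\rangle\le b_*|\sigma|+\Delta\le2b_*\sqrt{Q/g}\,\|y-y'\|+\frac{5Q\Delta}g.$$
We have $5Q\Delta/g\le\xi$, and outside $\mathcal G$ the left side is at most $R$. Taking expectations and applying Lemmas 5 and 6,
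$$\frac{g^2}{2k}\le2b_*\sqrt{Q/g}\;\bar\varepsilon+4\xi.$$
Since $k\le\kappa$, we have $4\xi\le g^2/(4k)$. Also $kb_*=k^2h\le(1+g)^4\Lambda^2/\kappa\le2\Lambda^2/\kappa$. Therefore
$$\bar\varepsilon\ge\frac{g^{5/2}}{8kb_*\sqrt Q}\ge\frac{g^{5/2}}{16}\cdot\frac{\kappa}{\Lambda^2\sqrt Q}.\tag{6}$$

**Radial disagreement.** We claim that
$$\bar\varepsilon\ge\frac{g^3}{27}\cdot\frac{\kappa^2}{\Lambda^2Q}.\tag{7}$$
If $g\Lambda^2<1$, this follows from (6), because $1/\Lambda>\sqrt g$ and $\kappa/(\Lambda\sqrt Q)\le1$.

If $g\Lambda^2\ge1$, then $k^2\ge\Lambda^2((1+g)^2-g)\ge\Lambda^2(1+g/2)^2$. Lemma 6 gives
$$\varphi(b_*)-\varphi(0)\ge w\Big(1-\frac\Lambda k\Big)-\varepsilon\ge\frac{g^2}{(1+g)(2+g)}-\frac{g^2}{16}\ge\frac{g^2}3.$$
Divide $[0,b_*]$ into $m:=\lceil2Mb_*^2/g\rceil$ equal intervals. Lemma 5 applies to the endpoints of each interval, so $m\bar\varepsilon\ge g^2/3$. Using $b_*^2\le(1+g)^6\Lambda^2/\kappa^2$, $g\le1/8$ and $Q\Lambda^2/\kappa^2\ge1$, we get $m\le9Q\Lambda^2/(g\kappa^2)$. This proves (7).

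**Conclusion.** By (7), $7\Lambda\xi\le7g^3/(400Q)\le\bar\varepsilon/2$, so $\varepsilon\ge\bar\varepsilon/2$. Combining (6) and (7),
$$\varepsilon\ge\frac{g^3}{54}\max\Big\{\frac{\kappa^2}{\Lambda^2Q},\frac\kappa{\Lambda^2\sqrt Q}\Big\}.$$
Substituting $g=\tau/8$ and $R\le9/8$ gives (4). ∎

**Proof of Corollaries 1 and 2.** Theorem 1(b) gives $Q^\star=O(\mathcal Q)$. If $Q^\star<\kappa^2/\Lambda^2$, apply Theorem 2 with $Q=\lceil\kappa^2/\Lambda^2\rceil\le2\kappa^2/\Lambda^2$. It gives $\varepsilon\ge2^{-16}\tau^3R$, a contradiction. So Theorem 2 applies with $Q=Q^\star$, and solving (4) for $Q$ proves Corollary 1.

For Corollary 2, the proof of Theorem 1 with $\Lambda=1$ gives the upper bound. Conversely, an approximate projection becomes a $(1,2\varepsilon)$-stable retraction after one extra call that tests the input. Apply Corollary 1 with $\tau=1$. ∎

## 5 Conclusion, Limitations, and Future Works

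The gauge projection has the best Lipschitz constant available at dimension-free logarithmic cost. Every fixed-factor improvement costs polynomially many calls in $R/\varepsilon$, and ProxGauge attains the optimal number.

Theorem 2 concerns one invocation of a feasibility map and is not a regret lower bound. It does not cover agents that exchange cuts or reuse them across rounds. It also requires polynomially large dimension. Some such condition is necessary, since cutting-plane methods use $\widetilde O(d)$ calls, but our exponent is not optimized. The cost in intermediate dimensions and the exact dependence on $\tau$ near the threshold remain open.

## A Proof of Lemma 1

The map $p_{\mathcal C}$ is locally Lipschitz, so it suffices to bound its derivative almost everywhere. The derivative is the identity in the interior of $\mathcal C$, and the boundary has measure zero.

At almost every $u\notin\mathcal C$, the derivative is $(I-ps^\top)/\gamma_{\mathcal C}(u)$, where $p=p_{\mathcal C}(u)$ and $s=\nabla\gamma_{\mathcal C}(u)$. Here $\gamma_{\mathcal C}(u)>1$, $\|p\|\le R$ and $\|s\|\le1/r$. Homogeneity gives $\langle s,p\rangle=1$.

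For $d=1$ this derivative vanishes. Otherwise take a plane containing $p$ and $s$. On that plane, $I-ps^\top$ has squared Frobenius norm
$$2-2\langle s,p\rangle+\|p\|^2\|s\|^2\le\kappa^2.$$
On the orthogonal complement it is the identity. Its operator norm is therefore at most $\kappa$. ∎

## B Proof of Lemma 2

We have $\Gamma(x_\mu(u))\le V_\mu(u)$, so $P_\mu(u)\in\mathcal C$. For $u\in\mathcal C$, the minimizer in (1) is $u$ and the value is $1$, so $P_\mu(u)=u$.

Since $\Gamma\ge1$, we have $\|u-x_\mu(u)\|^2\le2\mu(V_\mu(u)-1)$. Hence
$$\Big\|\nabla\frac1{V_\mu}\Big\|\le\frac{\sqrt{2(V_\mu-1)}}{V_\mu^2\sqrt\mu}\le\frac1{2\sqrt\mu}.$$
The last step holds because $V^4-8V+8$ has minimum $8-6\cdot2^{1/3}>0$. For $u,v\in R\mathbb B_2$ we have $\|x_\mu(v)\|\le R$, and so
$$\|P_\mu(u)-P_\mu(v)\|\le\frac{\|x_\mu(u)-x_\mu(v)\|}{V_\mu(u)}+R\Big|\frac1{V_\mu(u)}-\frac1{V_\mu(v)}\Big|\le\Big(1+\frac R{2\sqrt\mu}\Big)\|u-v\|.$$

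Now let $\mu=R^2/4$ and $p=\Pi_{\mathcal C}(u)$. Then $\langle u-p,p\rangle\le\|u\|^2/4\le\mu$. For any $z$, the projection inequality at $z/\Gamma(z)\in\mathcal C$ gives $\langle u-p,z\rangle\le\Gamma(z)\langle u-p,p\rangle$. Therefore
$$\langle u-p,z-p\rangle\le(\Gamma(z)-1)\langle u-p,p\rangle\le\mu(\Gamma(z)-\Gamma(p)).$$
Thus $(u-p)/\mu\in\partial\Gamma(p)$, which is the optimality condition for $p=x_\mu(u)$. ∎

## C Proof of Lemma 3

**Invariant.** We show that $c+\langle s,\cdot\rangle\le\Gamma$ and $\|s\|\le1/r$ throughout. Both properties hold for $(1,0)$ and are preserved by averaging.

A returned normal satisfies $\langle n,x/L\rangle>\max_{z\in\mathcal C}\langle n,z\rangle\ge r\|n\|$. Hence $s'=n/\langle n,x/L\rangle$ has $\|s'\|\le1/r$ and $\langle s',\cdot\rangle\le1$ on $\mathcal C$. Evaluating at $z/\Gamma(z)$ gives $\langle s',z\rangle\le\Gamma(z)$. This proves the invariant, and with it (3).

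**Progress.** In both kinds of update, $c'+\langle s',x\rangle\ge L=c+\langle s,x\rangle+\zeta$. Expanding (3), the update increases $D$ by
$$\lambda\big(c'-c+\langle s'-s,x\rangle\big)-\frac{\mu\lambda^2}2\|s'-s\|^2\ge\lambda\zeta-\frac{2\mu\lambda^2}{r^2}\ge\frac{\lambda\zeta}2.$$

**End of a stage.** When a stage ends, $L\ge1$ and $x/L\in\mathcal C$, so $\Gamma(x)\le L$. Thus
$$V_\mu(u)\le\Gamma(x)+\frac{\|x-u\|^2}{2\mu}\le L+\frac\mu2\|s\|^2=D+\zeta\le V_\mu(u)+\zeta.\tag{8}$$
At $\zeta=\eta$ this gives the bounds on $\widehat V$. The objective in (1) is $1/\mu$-strongly convex, so (8) also gives $\|x-x_\mu(u)\|^2\le2\mu\eta$.

**Counting.** Initially $D=1$ and $V_\mu(u)\le\Gamma(u)\le H\le2^J\eta$. Together with (8), this shows that every stage begins with $V_\mu(u)-D\le2\zeta$. A stage therefore has at most $4/\lambda\le4+16\mu/(r^2\zeta)$ updates and one final iteration.

With $A:=\mu/(r^2\eta)$, the total is at most $5(J+1)+32A$. Since $\Lambda\le\kappa$, we have $\mu/r^2\ge1/4$, and hence $4\le1/\eta\le4A$. It follows that $H/\eta\le17A^2$ and $J+1=O(A)$. ∎

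## D Proof of Lemma 4

Every oracle answer has one of $M+2$ labels: feasible, outside the ball, or an index $i\le M$. Fix the seed and a string of at most $Q$ labels. Feed $\mathcal A$ the corresponding answers, whether or not they are correct. Let $x$ be its next query, or its output if the string has length $Q$. Set $x=0$ if this is undefined.

The point $x$ depends only on $u$ and the vectors $a_i$ named in the string. Let $\pi$ project onto their span, and condition on these vectors. For each listed $z$, Haar invariance makes $z-\pi z$ uniform on a sphere of radius at most $1$ in the orthogonal complement. That complement has dimension at least $d-Q-1$.

A uniform unit vector in $\mathbb R^m$ has first coordinate larger than $t$ with probability at most $e^{-mt^2/2}$ (Ball, 1997, Lemma 2.2). Hence
$$\Pr\big[\|x\|\le R,\ |\langle z,x-\pi x\rangle|>\Delta\big]\le2\exp\Big(-\frac{(d-Q-1)\Delta^2}{2R^2}\Big).$$
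There are at most $(M+2)^{Q+1}$ strings and $4M+1$ listed vectors. Every step of the actual run corresponds to one of these strings. By a union bound, the failure probability is at most $\xi$ once
$$d\ge Q+1+\frac{2R^2}{\Delta^2}\log\frac{2(4M+1)(M+2)^{Q+1}}{\xi}.$$
Here $\Delta^{-2}=O(\kappa^6Q^4\tau^{-12})$ and the logarithm is $O(\kappa Q^2/\tau)$, so the dimension in Theorem 2 suffices. The same argument applies to the primed run. Let $\mathcal G$ be the event that neither run fails. ∎

## E Proof of Lemma 5

Work on $\mathcal G$. We show that the oracle of $\mathcal C_b\cap\mathcal C'_{b'}$ answers every query of the run on $(u,\mathcal C_b)$ as the oracle of $\mathcal C_b$ does. This is immediate for queries outside the ball.

For $x=x_j\in R\mathbb B_2$, write
$$\pi_jx=\alpha u+\sum_{i\in S_j}\lambda_i(be+n_i),\qquad\sigma=\sum_{i\in S_j}\lambda_i,$$
and put $\lambda_i=0$ for $i\notin S_j$. Then, for every $i$,
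$$\langle a_i,\pi_jx\rangle=h\alpha+\Big(b^2-\frac gM\Big)\sigma+g\lambda_i,\qquad\langle a'_i,\pi_jx\rangle=h(1-\theta)\alpha+bb'\sigma.$$
If $\sigma\le0$, choose any $i\notin S_j$. If $\sigma>0$, choose $i\in S_j$ with $\lambda_i\ge\sigma/Q=2\sigma/M$. In both cases Lemma 4 gives
$$\max_i\langle a_i,x\rangle\ge h\alpha+b^2\sigma+\frac gM|\sigma|-\Delta.\tag{9}$$

Suppose some primed constraint is violated, say $\langle a'_l,x\rangle>r$. Since $bb'\le1$, Lemma 4 gives $h(1-\theta)\alpha>r-\Delta-|\sigma|$. Put $\theta':=\theta/(1-\theta)$, so that $\theta\le\theta'\le g/(2M)$. By (9) and $b|b-b'|\le g/(2M)$,
$$\begin{aligned}\max_i\langle a_i,x\rangle-\langle a'_l,x\rangle&\ge\theta h\alpha+\frac g{2M}|\sigma|-2\Delta\\&>\theta'(r-\Delta)+\Big(\frac g{2M}-\theta'\Big)|\sigma|-2\Delta\\&\ge\frac{3\theta r}4-\frac{\theta r}2>0.\end{aligned}$$
So whenever a primed constraint is violated, an unprimed one is violated strictly more. The two oracles therefore give the same answer. By induction on $j$, the run on $(u,\mathcal C_b\cap\mathcal C'_{b'})$ returns $y_b$. The argument for $u'$ is symmetric.

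Apply (2) to the intersection for each fixed orthogonal map, and average. Outside $\mathcal G$, the points $y_b$ and $y'_{b'}$ differ by at most $2R$. Hence
$$\mathbb E\|y_b-y'_{b'}\|\le\Lambda\xi+\varepsilon+4R\xi,\qquad|\varphi(b)-\varphi(b')|\le\mathbb E\|y_b-y'_{b'}\|+R\xi.$$
Both are at most $\bar\varepsilon$, because $5R\le6\Lambda$. ∎

## F Proof of Lemma 6

Averaging the constraints of $\mathcal C_b$ gives
$$h\langle y_b,u\rangle+b\langle y_b,e\rangle\le r=h(1-w).\tag{10}$$
At $b=0$ this is the first claim.

Let $b=b_*$, $t:=w/k$ and $z:=u-te$. Then $\langle a_i,z\rangle=h(1-w)=r$ for all $i$. Since $k^2\ge2g$, we also have $\|z\|^2=1+t^2\le1+g/2\le R^2$. Thus $z\in\mathcal C_{b_*}$ and $\mathcal A(z)=z$. Stability for the pair $(u,z)$ gives $\mathbb E\|y_{b_*}-z\|\le\Lambda t+\varepsilon$.

Put $X:=1-\varphi(b_*)$ and $Y:=-\mathbb E\langle y_{b_*},e\rangle$. Taking coordinates along $u$ and $e$ and applying Jensen's inequality,
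$$\sqrt{X^2+(t-Y)^2}\le\Lambda t+\varepsilon.\tag{11}$$
In particular $X\le\Lambda t+\varepsilon$, which is the second claim.

Taking expectations in (10) gives $X\ge k(t-Y)$. If $t>Y$, then (11) and $k^2+1=K^2$ yield $K(t-Y)\le\Lambda t+\varepsilon$. This inequality is trivial if $t\le Y$. Since $1-\Lambda/K=w$,
$$Y\ge wt-\frac\varepsilon K\ge\frac{w^2-\varepsilon}k\ge\frac{g^2}{2k},$$
where the last step uses $w\ge8g/9$ and $\varepsilon\le g^2/16$. ∎

## G Application to Decentralized Online Optimization

### G.1 The Gauge Step Is Optimal at Its Budget

Over a horizon $T$, Dec-BFTRL evaluates $p_{\mathcal C}$ to within $R/T$ using $O(\log(\kappa T))$ calls per round. By Lemma 1, this step is $(\kappa,2R/T)$-stable.

**Corollary 3.** Let $\Lambda\ge1$. If a $(\Lambda,2R/T)$-stable retraction with $Q\ge1$ calls exists in every dimension, then
$$\min\{1,\ \kappa/\Lambda-1\}\le51\,(Q/T)^{1/3}.$$
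In particular, $Q=o(T)$ forces $\Lambda\ge(1-o(1))\kappa$.

*Proof.* Let $\tau$ be the left side, and assume $\tau>0$. Theorem 2 with budget $\max\{Q,\lceil\kappa^2/\Lambda^2\rceil\}$ gives $2/T\ge2^{-16}\tau^3/Q$. Finally, $2^{17/3}<51$. ∎

### G.2 Replacing $\kappa$ by $\Lambda$ in the Regret

Dec-BFTRL also uses its gauge step to correct the loss vector. ProxGauge supplies a suitable correction without further calls.

**Proposition 1.** Let $2\le\Lambda\le\kappa$, and let $y$ be the output of ProxGauge on $u$. The run provides a vector $\hat s$ with $\|\hat s\|\le\Lambda+4$ such that
$$\langle\hat s,u-v\rangle\ge\|y-u\|-\varepsilon\qquad\text{for all }v\in\mathcal C.$$

*Proof.* If line 1 returns, take $\hat s=0$.

If line 2 returns with normal $n$, let $s'=Hn/\langle n,u\rangle$ and $\hat s=Rs'/(H-1)$. As in Appendix C, $\|s'\|\le1/r$ and $\langle s',v\rangle\le1$. Hence $\langle\hat s,u-v\rangle\ge R\ge\|u\|$. Also $H-1\ge\kappa^2/\Lambda^2$, so $\|\hat s\|\le\Lambda^2/\kappa\le\Lambda$.

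Otherwise $y=x/\widehat V$, with $\widehat V=D+\eta$ and $D\ge1$. The invariant of Appendix C and the identity $u-y=\mu s+(\widehat V-1)y$ give
$$\langle s,u-v\rangle\ge D-1+\frac\mu2\|s\|^2,\qquad\|y-u\|\le\mu\|s\|+(D-1)\|y\|+R\eta.$$
If $s=0$, the first inequality forces $D=1$, and $\hat s=0$ works. If $s\ne0$, take $\hat s=(2/\|s\|+\|y\|)s$. Then $\langle\hat s,u-v\rangle\ge\mu\|s\|+(D-1)\|y\|$, as required. For the norm, $\mu\|s\|^2\le2(\widehat V-1)$ gives
$$\|y\|\,\|s\|\le\frac{R\|s\|+\mu\|s\|^2}{\widehat V}\le\Lambda\frac{\sqrt{2(\widehat V-1)}}{\widehat V}+2\le\Lambda+2.\qquad∎$$

We now use the setting of Lu et al. (2026, Theorem 1). There are $N$ agents, and the mixing matrix has absolute spectral gap $\delta$. The payoffs are $(\alpha,\beta)$-upper-linearizable, and their compositions with the action map are $L_\phi$-Lipschitz. The loss vectors $\ell_{j,t}$ are conditionally unbiased with norm at most $G$.

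Modify Dec-BFTRL as follows. Agent $j$ obtains its feasible point $y_{j,t}$ by running ProxGauge on its iterate $u_{j,t}$. It adds $\widetilde\ell_{j,t}:=\ell_{j,t}+G\hat s_{j,t}$ to its dual state. The regularizer is tuned with $\widetilde G:=(\Lambda+5)G$.

**Corollary 4.** Let $2\le\Lambda\le\min\{\kappa,\sqrt T\}$ and $\varepsilon=\Lambda R/\sqrt T$. Every agent has expected network-aggregate $\alpha$-regret
$$O\Big(\beta\log T+\Lambda R\big[\beta G+L_\phi(1+\log N)\big]\sqrt{T/\delta}\Big).$$
Communication is unchanged, and each agent makes $O(\kappa^2\sqrt T/\Lambda^3+\kappa^2T/\Lambda^6)$ SO calls per round.

*Proof.* Lemmas 2–6 of Lu et al. (2026) use the surrogate vectors only through the bound $\|\widetilde\ell_{j,t}\|\le\widetilde G$. Combined as in their Section 4.4, they give, for every agent $a$ and every $\|v\|\le(1-1/T)R$,
$$\frac1N\sum_{j,t}\langle\widetilde\ell_{j,t},u_{j,t}-v\rangle\le B_1=O\big(\log T+\widetilde GR\sqrt{T/\delta}\big),$$
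$$\frac1N\sum_{j,t}\|u_{a,t}-u_{j,t}\|\le B_2=O\big(R(1+\log N)\sqrt{T/\delta}\big).$$
For $v\in\mathcal C$, Proposition 1 gives
$$\langle\ell_{j,t},y_{j,t}-v\rangle\le\langle\ell_{j,t},u_{j,t}-v\rangle+G\|y_{j,t}-u_{j,t}\|\le\langle\widetilde\ell_{j,t},u_{j,t}-v\rangle+G\varepsilon.$$
Shrinking the comparator by $1-1/T$ costs at most $GR$. By upper-linearizability and unbiasedness, the regret with each payoff evaluated at its owner's action is at most $\beta(B_1+G\varepsilon T+GR)$.

By Theorem 1, evaluating all payoffs at agent $a$'s action adds at most $L_\phi(\Lambda B_2+\varepsilon T)$. Substituting $\varepsilon$ gives the regret bound, and Theorem 1(b) gives the number of calls. ∎

We do not claim that this call count is optimal among all online algorithms.
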